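\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{enumerate,amssymb,amsthm,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}

\title{A Note on Slow Minimum Percolating Sets on Hypercubes via Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every fixed $r\geq4$, we show that a percolating set of minimum size for $r$-neighbor bootstrap percolation on $Q_d$ can need $2^{\Omega(d)}$ steps to percolate, while the fastest such sets need $d+O(1)$. We also prove that for every fixed $r\geq3$ it is EXPTIME-complete to decide whether a given list of vertices percolates.
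\end{abstract}

\section{Introduction}

Bootstrap percolation goes back to a paper of Chalupa, Leath and Reich \cite{CLR} on disordered magnets. Some vertices of a graph $G$ are infected at the start, and in each round the infection reaches every vertex that has at least $r$ infected neighbors. The starting set \emph{percolates} if no vertex stays healthy forever. We write $m(G,r)$ for the least size of such a set, and call a percolating set of this size a \emph{minimum percolating set}.

On the hypercube $Q_d=\{0,1\}^d$ these sets are very small. For fixed $r$, Balogh, Bollob\'as and Morris \cite{BBM} used approximate Steiner systems to build percolating sets of size $(1+o(1))d^{r-1}/r!$, and Morrison and Noel proved a matching lower bound. Put
\[
w(d)=\sum_{k=0}^{r-1}(r-k)\binom dk .
\]

\begin{theorem}[Morrison--Noel \cite{MN}]\label{thm:MN}
For $d\geq r\geq1$ we have $m(Q_d,r)\geq w(d)/r$.
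\end{theorem}

In \cite{MN} the numerator appears as $r2^{r-1}+\sum_{j=1}^{r-1}\binom{d-j-1}{r-j}j2^{j-1}$. The two expressions agree for $r=1$ and for $d=r$, and both satisfy Pascal's recurrence. After rounding up, the bound is attained for $r=2$ \cite{BB} and $r=3$ \cite{MN}. Noel \cite{Noel} showed that it is attained for $r=4$ and infinitely many $d$.

B\'erczi and Wagner \cite{BW} improved the second-order term of the upper bound, and used machine learning to find about a thousand percolating sets of size $122$ for $d=13$, $r=4$. By Theorem~\ref{thm:MN} these are minimum. All of them took between $50$ and $100$ steps to percolate. B\'erczi and Wagner left open what governs this range, and whether faster sets exist.

Earlier work on percolation time does not answer this. For $r=2$, Benevides and Przykucki \cite{BP} solved a problem of Bollob\'as by finding the largest time taken by a minimum percolating set of the square grid. Also for $r=2$, Przykucki \cite{P} proved that the largest time taken by any percolating set of $Q_d$ is $\lfloor d^2/3\rfloor$. For $r\geq3$, Hartarsky \cite{H} constructed percolating sets of $Q_d$ that need $2^{d-O(\log d)}$ steps. His infection crawls along a long induced path, and each step is paid for by initially infected neighbors of the path. His sets are therefore exponentially large.

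In this note we show that, for $r\geq4$, an exponential delay does not cost a single extra vertex. We also determine the least time up to an additive constant, and show that for $r\geq 3$ no polynomial-time algorithm can test whether a set percolates.

\section{The main results}

The threshold $r$ is fixed throughout, and all constants may depend on it. For $A\subseteq Q_d$ let $A_0=A$ and
\[
A_{t+1}=A_t\cup\{v:|N(v)\cap A_t|\geq r\},\qquad [A]=\bigcup_{t\geq0}A_t .
\]
If $A$ percolates, its \emph{percolation time} $T(A)$ is the least $t$ with $A_t=Q_d$.

\begin{theorem}\label{thm:slow}
Let $r\geq4$. There is $c>0$ such that, for all sufficiently large $d$, some percolating set $A\subseteq Q_d$ satisfies
\[
|A|=m(Q_d,r)\qquad\text{and}\qquad T(A)\geq2^{cd}.
\]
\end{theorem}

Since $T(A)\leq 2^d$ always holds, this is best possible apart from the value of $c$.

\begin{theorem}\label{thm:fast}
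Let $r\geq3$. Every minimum percolating set $A\subseteq Q_d$ has $T(A)\geq d-r+1$, and some minimum percolating set has $T(A)\leq d+O(1)$.
\end{theorem}

In the next theorem a set is given as an explicit list of binary strings.

\begin{theorem}\label{thm:hard}
\begin{enumerate}[(i)]
\item For $r\geq3$, deciding whether a set $A\subseteq Q_d$ percolates is $\mathrm{EXPTIME}$-complete. In particular, it cannot be done in polynomial time.
\item For $r\geq4$, recognizing minimum percolating sets is not in $\mathrm{NP}$ unless $\mathrm{NP}=\mathrm{PSPACE}$.
\end{enumerate}
\end{theorem}

From Hartarsky \cite{H} we take the idea of a region in which each vertex lacks just one infected neighbor, with a trigger at its far end. Our region is the solution set of a Boolean formula. Such sets can have exponential diameter, as Gopalan, Kolaitis, Maneva and Papadimitriou \cite{GKMP} showed. The exponentially many vertices that support the region are generated by the process itself, at no extra cost. We certify minimality by meeting Theorem~\ref{thm:MN}, so along the way the proof gives $m(Q_d,r)=\lceil w(d)/r\rceil$ for large $d$.

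We often identify vertices with subsets of $[d]$, and write $S+a$ and $S-a$ for adding and removing an element. The \emph{faces} of $S$ are the sets $S-a$ with $a\in S$. A set $X\subseteq Q_d$ is \emph{closed} if $[X]=X$. A \emph{formula} is a conjunction of clauses, each a disjunction of literals of distinct variables. Two facts will be used repeatedly.
\begin{enumerate}[(F1)]
\item If all subsets of $v$ of size at most $r-1$ are infected, then $v$ is infected within $|v|$ further steps.
\item If every clause of a formula has at most $r-1$ literals, then its solution set is closed.
\end{enumerate}
The first follows by induction on $|v|$. For the second, a non-solution violates some clause, and any neighboring solution differs from it in a variable of that clause.

\subsection{An embedding theorem}

It is easier to design the dynamics when help can be handed to vertices one unit at a time, much as in the edge process of \cite{MN}. A \emph{token function} is a map $h:Q_n\to\mathbb Z_{\geq0}$, with total $|h|=\sum_xh(x)$. Its process is given by $X_0=\emptyset$ and
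\[
X_{t+1}=X_t\cup\{x:|N(x)\cap X_t|+h(x)\geq r\}.
\]
We say that $h$ percolates if $X_t=Q_n$ for some $t$.

Call a family $\cC\subseteq Q_n$ \emph{separated} if each $x\in\cC$ has an $(r-1)$-subset $\lambda(x)$ such that $|\lambda(x)\setminus x'|\geq2$ for every other $x'\in\cC$. Distinct members of such a family are at distance at least $4$. Call $h$ \emph{$q$-admissible} if $|h|=w(n)$ and $h$ is the sum of the indicators of $q$ separated families $\cC_1,\dots,\cC_q$, all of whose members have size at least $r+1$. For $d\geq n+q$ we then put
\[
A^h=\{x\cup\{n+j\}:j\in[q],\ x\in\cC_j\},\qquad Z=\{v\subseteq[d]:|v\cap[n]|\leq r-2\}.
\]
The next proposition runs the process of $h$ inside that of a minimum percolating set.

\begin{proposition}\label{prop:embed}
For $r\geq3$ there is a constant $C$ such that the following hold whenever $h$ is $q$-admissible and $d\geq C(n+q)$.
\begin{enumerate}[(i)]
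\item If all members of $X_t$ have size at least $r+1$, then $(A^h\cup B)_t\neq Q_d$ for every $B\subseteq Z$.
\item If $h$ percolates, then for some $B\subseteq Z$ the set $A=A^h\cup B$ is a minimum percolating set, and $T(A)\leq d+2^{n+q}+5r$.
\end{enumerate}
\end{proposition}

The set $B$ comes from the following lemma, which is an exact version of the level-by-level coverings in \cite{BBM,BW}.

\begin{lemma}\label{lem:cover}
For $r\geq3$ there is a constant $C$ with the following property. Let $U=[n]\subseteq V\subseteq[d]$ with $d\geq C|V|$, and let $\W$ be a family of $(r-1)$-subsets of $V$, none contained in $U$. Then there is $B\subseteq Z$ with
\[
|B|\leq\left\lceil\frac{w(d)-w(n)-|\W|}{r}\right\rceil
\]
such that $B\cup2^U$ infects, within $5r$ steps, every set of size at most $r-1$ that is not in $\W$.
\end{lemma}

It suffices to prove this along any sequence of instances with $d\to\infty$ and $|V|=o(d)$. Call a family or multiset of $k$-subsets of $[d]$ \emph{sparse} if the largest number of members containing a common $(k-1)$-set is $o(d)$.

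We need two tools. The first consists of special cases of the decomposition and packing theorems of \cite{GKLO}, which extend Keevash's theorem on the existence of designs \cite{K}. The degree of a set in a hypergraph is the number of edges containing it.

\begin{theorem}[Glock--K\"uhn--Lo--Osthus \cite{GKLO}]\label{thm:design}
Let $F$ be a fixed nonempty $k$-uniform hypergraph. Let $G$ be a $k$-uniform hypergraph on $[d]$ with sparse complement, where $d$ is large.
\begin{enumerate}[(i)]
\item There are edge-disjoint copies of $F$ in $G$ that leave a sparse family of edges uncovered.
\item Suppose that, for each $0\leq i<k$, the greatest common divisor of the degrees of the $i$-sets in $F$ divides the degree of every $i$-set in $G$. Then the edges of $G$ can be partitioned into copies of $F$.
\end{enumerate}
\end{theorem}

The second tool is a standard greedy argument. An \emph{extension} of $S$ is a set $S+a$ with $a\notin S$. Its \emph{new faces} are its faces other than $S$.

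\begin{lemma}\label{lem:greedy}
Let $\mathcal S$ be a sparse multiset and $\mathcal X$ a sparse family of $k$-sets. We can choose an extension of each member of $\mathcal S$ so that all new faces are distinct, lie outside $\mathcal X$, and form a sparse family.
\end{lemma}

\begin{proof}
This is clear for $k=1$, so let $k\geq2$. Choose $\varepsilon=o(1)$ with $\varepsilon\geq1/d$ such that every $(k-1)$-set lies in at most $\varepsilon d$ members of each of $\mathcal S$ and $\mathcal X$. Treat the members $S\in\mathcal S$ in turn. Call $a$ \emph{heavy} for a $(k-2)$-set $I$ if it has already been used to extend at least $\sqrt\varepsilon d$ members containing $I$. As $I$ lies in at most $\varepsilon d^2$ members, at most $\sqrt\varepsilon d$ elements are heavy for it. We never extend $S$ by an element that is heavy for a subset of $S$.

If a $(k-1)$-set $J$ lies in $S+a$, then either $J\subseteq S$, or $a\in J$ and $J-a\subseteq S$. So at all times $J$ lies in $O(\sqrt\varepsilon d)$ new faces. Hence each step excludes only $O(\sqrt\varepsilon d)$ choices of $a$, and the procedure finishes.
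\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We call the members of $B$ \emph{seeds}. We also designate some non-seeds as \emph{relays}. These will be infected early and will then help one of their faces.

\emph{The lower levels.} Let $\B_k$ and $\R_k$ denote the seeds and relays of size $k$, with $\B_1=\R_1=\emptyset$. Suppose that $\B_k$ and $\R_k$ are sparse and disjoint, and contain no subset of $V$. For $k=1,\dots,r-2$ we do the following.
\begin{enumerate}[(a)]
\item By Lemma~\ref{lem:greedy}, choose $r-k+1$ extensions of each relay of size $k$, and make them seeds. Their new faces are distinct, and form a sparse family $\N_k$ that avoids $\B_k\cup\R_k\cup\binom Vk$.
\item Apply Theorem~\ref{thm:design}(i) to pack cliques on $r$ vertices into the $k$-uniform complement of $\B_k\cup\R_k\cup\N_k\cup\binom Vk$. Make all $(k+1)$-subsets of each clique seeds. Call the covered $k$-sets \emph{ordinary}. Each is a face of exactly $r-k$ of these seeds, and the other $k$-sets form a sparse family.
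\item Call a $k$-set \emph{exceptional} if it is not ordinary, a seed, a relay or a subset of $U$. By Lemma~\ref{lem:greedy}, choose $r-k$ extensions of each exceptional set, or $r-k-1$ if it lies in $\N_k$, with all new faces distinct and ordinary. These extensions form $\R_{k+1}$.
\end{enumerate}
The $(k+1)$-sets chosen in (a), (b) and (c) have respectively $0$, $k+1$ and $k$ ordinary faces, so the three families are disjoint. Each chosen set has a face that is not contained in $V$. Every $k$-set is a face of at most $r$ seeds and at most $r$ relays. Thus our assumptions hold for $k+1$.

For $k=r-1$ we carry out (a) only. Let $G$ consist of the $(r-1)$-sets that are neither subsets of $U$ nor members of $\W\cup\B_{r-1}\cup\R_{r-1}\cup\N_{r-1}$. Its complement is sparse.

Suppose that $k\leq r-2$, and that all sets of size less than $k$ and all relays of size $k$ are infected. This holds at the start for $k=1$. In the next step each ordinary $k$-set is infected by its $k$ faces and $r-k$ seeds. Then each relay of size $k+1$ is infected by its $k$ ordinary faces and $r-k$ seeds. Then each exceptional $k$-set is infected by its $k$ faces and $r-k$ relays or seeds. So within $3(r-2)+1$ steps, all sets of size at most $r-1$ outside $G\cup\W$ are infected.

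To count the seeds, give each set $S\not\subseteq U$ with $|S|\leq r$ a charge of $r-|S|$. The total is $w(d)-w(n)$. Each exceptional set passes one unit to each of its relays, and each seed takes one unit from each of its faces. Now every seed holds $r$ units, every member of $G\cup\W$ holds one, and all other sets hold none. So the number of seeds chosen so far is
\[
\bigl(w(d)-w(n)-|\W|-|G|\bigr)/r,
\]
and it remains to infect $G$ with $\lceil|G|/r\rceil$ more.

\emph{The top level.} A clique on $r$ vertices in $G$ has $r$ edges, and seeding its vertex set infects all of them. Divisibility may prevent a decomposition of $G$ into cliques, so we use a different hypergraph $F$.

Let $v=\{0,1,\dots,r\}$ and $v_{ab}=v\setminus\{a,b\}$. For each of the $\binom r2$ pairs $\{a,b\}\subseteq v$ with $|a-b|\geq2$, add a private new vertex to $v_{ab}$ and take the $(r-1)$-uniform clique on the resulting $r$-set. Let $F$ consist of these edge-disjoint cliques and the $r$ edges $v_{a,a+1}$. Then $|F|=r\bigl(\binom r2+1\bigr)$.

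Seed $v$ and the vertex sets of the cliques, which uses $|F|/r$ seeds. The edges of the cliques are infected first. Now take $a=0,1,\dots,r-1$ in turn. All faces of $v-a$ other than $v_{a,a+1}$ are infected, and so is its neighbor $v$. Hence $v-a$ becomes infected, and together with the $r-1$ faces of $v_{a,a+1}$ it infects $v_{a,a+1}$. Thus the remaining edges of $F$ are infected within $2r$ more steps.

Let $1\leq i\leq r-2$. An $i$-subset of one of the cliques that contains its private vertex has degree $r-i$ in $F$. The set $\{1,\dots,i\}$ lies in exactly $r-i-1$ of the edges $v_{a,a+1}$, so its degree is congruent to $-1$ modulo $r-i$. These two degrees are coprime. The only condition left in Theorem~\ref{thm:design}(ii) is that $|F|$ divide the number of edges.

Delete fewer than $|F|$ edges of $G$ to meet this condition. Take them from vertex-disjoint cliques on $r$ vertices, exhausting each clique before starting the next, and seed the cliques used. Decompose the rest into copies of $F$, seeded as above. In all, this uses at most $\lceil|G|/r\rceil$ seeds.

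Finally, no seed contains an $(r-1)$-subset of $U$, so $B\subseteq Z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Write $U=[n]$.

(i) We show by induction that $(A^h\cup B)_s\subseteq Z\cup A^h\cup X_s$ for $s\leq t$. This suffices, since the right side contains no $(r-1)$-subset of $U$. Let $v$ be a vertex outside $Z\cup A^h\cup X_s$.

If $|v\cap U|=r-1$, then $v$ has $r-1$ neighbors in $Z$ and none in $A^h\cup X_s$. Otherwise $v$ has no neighbor in $Z$, and there are three cases. If $|v\setminus U|\geq2$, it has at most two neighbors in $A^h$ and none in $X_s$. If $|v\setminus U|=1$, it has at most one neighbor in $X_s$ and, by separation, at most one in $A^h$. If $v\subseteq U$, it has exactly $h(v)$ neighbors in $A^h$, so it can be infected in the next step only if $v\in X_{s+1}$.

(ii) Let $V=[n+q]$ and
\[
\W=\{(\lambda(x)-i)\cup\{n+j\}:j\in[q],\ x\in\cC_j,\ i\in\lambda(x)\},
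\]
where $\lambda(x)$ is taken in the family $\cC_j$. By separation these sets are distinct, so $|\W|=(r-1)w(n)$. With $B$ from Lemma~\ref{lem:cover},
\[
|A|\leq w(n)+\left\lceil\frac{w(d)-rw(n)}r\right\rceil=\left\lceil\frac{w(d)}r\right\rceil .
\]
By Theorem~\ref{thm:MN}, if $A$ percolates then it is minimum. Since $h$ percolates, $A^h$ infects $2^U$. Then all sets of size at most $r-1$ outside $\W$ become infected.

Consider $S=(\lambda(x)-i)\cup\{n+j\}\in\W$ and the seed $v=x\cup\{n+j\}$. The only member of $\W$ contained in $v-i$ is $S$. Indeed, the others that come from $x\in\cC_j$ contain $i$, those from other members of $\cC_j$ are excluded by separation, and those from other families have a different element outside $U$. By (F1), every subset of $v-i$ that does not contain $S$ becomes infected. The subsets that do contain $S$ form a connected subcube, and each now has $r-1$ infected neighbors outside it. One of them, $v-i$, is also adjacent to $v$. So the whole subcube becomes infected, including $S$.

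Now (F1) infects $Q_d$ within $d$ more steps. The stages that infect $2^U$ and $\W$ take place inside $2^V$, so together they need at most $2^{n+q}$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Suppose that $T(A)\leq d-r$, and let $a\in A$. Every vertex of the ball of radius $r-1$ about the antipode of $a$ is at distance more than $T(A)$ from $a$. So $A\setminus\{a\}$ also infects this ball, and it percolates by (F1) and symmetry. Hence $A$ is not minimum.

For the upper bound take $n=2r$ and $h(x)=\max(0,|x|-r)$. This function has total $w(n)$ and percolates from the top down. Put each token in a family of its own and apply Proposition~\ref{prop:embed}(ii).
\end{proof}

\subsection{Slow constructions using Boolean formulas}

The \emph{solution graph} of a formula is the subgraph of the hypercube induced by its solutions.

\begin{proposition}\label{prop:formula}
Let $r\geq4$. Let $\Phi$ be a formula in $N$ variables, with at most three literals per clause and each variable in at most four clauses. Let $\sigma,\tau$ be solutions at distance $\delta\leq\infty$ in its solution graph. One can construct in polynomial time a $q$-admissible token function $h$ on $Q_n$, together with its separated families, such that $n,q=O(N)$ and
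\begin{enumerate}[(i)]
\item all members of $X_t$ have size at least $r+1$ whenever $t\leq\delta$;
\item $h$ percolates if $\delta<\infty$.
\end{enumerate}
\end{proposition}

We obtain token functions of the right total from orientations. Call an acyclic orientation of $Q_n$ \emph{balanced} if, for every $k$, exactly $\binom nk$ vertices have in-degree $k$. Such an orientation has a unique source. An example is the orientation of all edges away from a given vertex. For a balanced orientation, the function
\begin{equation}\label{eq:tokens}
h_0(x)=\max(0,r-\deg^-(x))
\end{equation}
has total $w(n)$, and each vertex is infected once its in-neighbors are. Call a set \emph{initial} if it contains all in-neighbors of its members. A nonempty initial set contains the source, is connected, and is infected by the tokens that lie on it.

Suppose we have a balanced orientation of $Q_a$, and for each $z\in Q_a$ a balanced orientation of the fiber $\{z\}\times Q_b$. Orienting the edges between fibers as in $Q_a$ gives a balanced orientation of $Q_{a+b}$, because in-degrees add. We call this \emph{gluing}. It is the product construction used for unique sink orientations \cite{SS}.

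\begin{lemma}\label{lem:forest}
Suppose that the variable--clause incidence graph of a formula is a forest, and let $\sigma$ be a solution. Then there is a balanced orientation with source $\sigma$ in which the solution set is initial.
\end{lemma}

\begin{proof}
We use induction on the number of variables, the case of none being trivial. Call a literal true or false according to its value under $\sigma$. Start at any variable. If its false literal occurs in a clause, move through that clause to a variable whose literal in it is true, and repeat. This walk never backtracks, so it ends at a variable $y$ whose false literal occurs nowhere. Resetting $y$ to its value in $\sigma$ therefore takes solutions to solutions.

Orient the edges in direction $y$ away from the half containing $\sigma$. On each half the restricted formula is again a forest. Apply induction with source $\sigma$ on the first half and with any solution as source on the second. If the second half has no solution, give it any balanced orientation. Gluing completes the proof.
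\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
\emph{The construction.} For each literal $\ell$ of each clause $c$, introduce variables $p^1_{c,\ell},\dots,p^{r-1}_{c,\ell}$, and let $p^r_{c,\ell}$ stand for $\ell$. We write $x$ for an assignment to all old and new variables. For $z\in\{0,1\}^{r-1}$, let $L_z$ be the solution set of the formula $\Phi_z$ with clauses
\[
\bigvee_{\ell\in c}p^1_{c,\ell}\quad\text{for all }c,
\qquad\qquad
p^i_{c,\ell}\Rightarrow p^{i+1}_{c,\ell}\quad\text{for all $c$, $\ell\in c$ and $i$ with }z_i=1 .
\]
Thus $L_z\subseteq L_{z'}$ when $z'\leq z$. Each solution $\rho$ of $\Phi$ lifts to a point $\hat\rho\in L_\one$, in which every $p^i_{c,\ell}$ has the value of $\ell$.

Forgetting the new variables maps $L_\one$ to solutions of $\Phi$. So the distance from $\hat\sigma$ to $\hat\tau$ within $L_\one$ is at least $\delta$. This distance is finite if $\delta$ is. Indeed, suppose that a step in the solution graph of $\Phi$ makes the literal $\ell$ false. Every clause containing $\ell$ has another true literal. We can therefore switch off the $p^i_{c,\ell}$ in increasing order of $i$, flip the variable, and switch on the $p^i_{c,\neg\ell}$ in decreasing order of $i$.

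If $z\neq\one$, every chain of implications is broken. The incidence graph of $\Phi_z$ is then a forest with components of bounded size. We call their variable sets the \emph{$z$-blocks}. Apply Lemma~\ref{lem:forest} to each block and take the product of the resulting orientations. This is a balanced orientation of the $x$-cube, with source $\hat\sigma$, in which $L_z$ is initial. For $z=\one$, simply orient the $x$-cube away from $\hat\sigma$.

Glue these orientations along the $z$-cube, oriented away from $\zero$. The result has source $o=(\hat\sigma,\zero)$. Put
\[
L=\{(x,z):x\in L_z\},\qquad K=\{(x,z)\in L:z\neq\one\}\cup\{(\hat\sigma,\one)\}.
\]
The set $K$ is initial.

Next add coordinates $u\in\{0,1\}^{4r}$, and call the resulting cube $Q_n$. Orient the fiber over $(x,z)$ away from $u=\zero$ if $(x,z)\in K$, and away from $u=\one$ otherwise. Glue, and define $h_0$ by \eqref{eq:tokens}. For each $u$ with $|u|=r-1$, the vertex $(o,u)$ carries one token. \emph{Move this token to $(\hat\tau,\one,u)$.} The resulting function is $h$, and $|h|=w(n)$.

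Let $D=\{u:|u|\leq r-2\}$. Apart from the moved tokens, every token over $K$ has $u\in D$, and every token over the complement of $K$ has $|u|\geq3r+1$. Fix $u^*$ with $|u^*|=2r$, and identify each vertex of $Q_n$ with the set of coordinates in which it differs from $(o,u^*)$. Then every vertex that carries a token or has $u\in D$ contains at least $r+1$ of the $u$-coordinates.

\emph{Proof of (i).} We show by induction on $t\leq\delta$ that $X_t\subseteq L\times D$, and that whenever $(x,\one,u)\in X_t$, the distance from $\hat\sigma$ to $x$ within $L_\one$ is less than $t$.

The set $L$ is defined by clauses with at most three literals, and $D$ by clauses with $r-1$ literals. As $r\geq4$, the set $L\times D$ is closed by (F2). So a vertex outside it can join $X_{t+1}$ only if it carries a token. If it has $|u|\geq3r+1$, then it has no neighbor in $L\times D$, and it has fewer than $r$ tokens because it is not the source. Otherwise it carries a single moved token. Its neighbors in $L\times D$ then have the form $(\hat\tau,\one,u')$, and these are not in $X_t$. Hence $X_{t+1}\subseteq L\times D$.

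A vertex $(x,\one,u)\in L\times D$ with $x\neq\hat\sigma$ has no token, and has only $r-1$ neighbors with $z\neq\one$. To be infected, it needs an infected neighbor with $z=\one$. This gives the distance bound for $t+1$.

\emph{Proof of (ii).} The set $K\times D$ is initial and has lost no token, so it becomes infected. Let $K'$ consist of $K$ and all $(x,\one)$ with $x$ in the component of $\hat\sigma$ in $L_\one$. This set is connected and contains $(\hat\tau,\one)$. Each vertex $(x,\one,u)\in K'\times D$ has $r-1$ infected neighbors with $z\neq\one$. So the infection spreads from $(\hat\sigma,\one,u)$ and fills $K'\times D$.

Now let $|u|=r-1$. Each vertex of the connected set $K'\times\{u\}$ has $r-1$ neighbors in $K'\times D$, and one of these vertices carries a moved token. So all of $K'\times\{u\}$ becomes infected, including $(o,u)$. Every vertex that lost a token is now infected, and the remaining vertices follow along the orientation.

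\emph{Admissibility.} There are $O(1)$ tokens with $z=\one$, and we put each in a family of its own. If $z\neq\one$, the in-degree of a vertex is at least the number $s$ of $z$-blocks that it meets. So $s\leq r-1$ if it carries a token. Split these tokens into $O(1)$ classes, so that within a class no vertex is repeated and $z$, $u$ and $s$ are constant.

For $y$ in such a class, let $\lambda(y)\subseteq y$ consist of one element from each block that $y$ meets, together with $r-1-s$ of its $u$-coordinates. If $|\lambda(y)\setminus y'|\leq1$, then $y$ and $y'$ meet at least $s-1$ common blocks. The latter relation is symmetric and, as blocks have bounded size, it holds for $O(N)$ members $y'$ of the class. Greedy coloring therefore splits the class into $O(N)$ separated families.

The orientations of the blocks have bounded size, and the tokens can be listed by running over all choices of at most $r-1$ blocks. So the construction takes polynomial time.
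\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
We use a counter in the style of the Chinese rings puzzle. For $1\leq i\leq k$ take variables $b_{i,1},\dots,b_{i,4}$ with the clauses $b_{i,j+1}\Rightarrow b_{i,j}$. They encode a number $t_i\in\{0,\dots,4\}$ in unary. For $i\geq2$ add the clauses
\[
b_{i,1}\vee\neg b_{i-1,1},\qquad \neg b_{i,4}\vee\neg b_{i-1,1},\qquad \neg b_{i,2}\vee b_{i,3}\vee b_{i-1,4}.
\]
They say that $t_i\in\{0,4\}$ forces $t_{i-1}=0$, and that $t_i=2$ forces $t_{i-1}=4$. Each variable is in at most four clauses. In terms of $(t_1,\dots,t_k)$, let $\sigma=(0,\dots,0)$ and $\tau=(0,\dots,0,4)$.

These solutions are connected, by induction on $k$. Raise $t_k$ to $1$, follow the path for $k-1$, raise $t_k$ to $3$, follow that path backwards, and raise $t_k$ to $4$. On the other hand, a walk along which $t_i$ passes between $0$ and $4$ must visit $t_i=2$. For $i\geq2$ it therefore splits into two walks along which $t_{i-1}$ passes between $0$ and $4$. Hence $2^k\leq\delta<\infty$.

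Apply Proposition~\ref{prop:formula}. Since $n+q=O(k)$, we may take $k=\Omega(d)$ with $d\geq C(n+q)$. Proposition~\ref{prop:embed}(ii) gives a minimum percolating set $A$, and Proposition~\ref{prop:embed}(i) gives $T(A)>\delta\geq2^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(ii)]
For formulas as in Proposition~\ref{prop:formula}, deciding whether $\delta<\infty$ is PSPACE-hard. This follows from the theorem of Hearn and Demaine \cite{HD} that reachability between two configurations of a cubic AND/OR constraint graph is PSPACE-complete. Each edge gives a variable, each OR vertex gives one clause with three literals, and each AND vertex gives two clauses with two literals.

Construct $h$ and take $d=\lceil C(n+q)\rceil$. By the two propositions, $\delta<\infty$ if and only if $A^h\cup B$ is a minimum percolating set for some $B\subseteq Z$. Such a set $B$ has at most $w(d)$ members. If minimum percolating sets had polynomial certificates, we could guess $B$ together with a certificate, and this would give $\mathrm{NP}=\mathrm{PSPACE}$.
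\end{proof}

\section{Implementation of an alternating machine for $r=3$}

Here we prove Theorem~\ref{thm:hard}(i). Direct simulation shows that the problem is in EXPTIME. A set $A\subseteq Q_d$ percolates with threshold $r$ if and only if
\[
(A\times\{1\})\cup\{(v,0):|v|\leq r\}
\]
percolates in $Q_{d+1}$ with threshold $r+1$. So we may assume that $r=3$.

We use two remarks about products of geodesics, that is, of shortest paths in hypercubes. Such a product is closed, since a vertex outside a geodesic has at most two neighbors on it. It is also infected by the quadratically many vertices that differ from a fixed corner in at most two factors, since every other vertex has three neighbors nearer to that corner. We call these vertices its \emph{generators}.

\medskip\noindent\textbf{The source problem.}
A \emph{fact} is a pair $(q,\xi)$, where $q$ comes from a given list of states and $\xi\in\{0,1\}^N$. We are given a starting fact, a goal fact, and a list of rules of the following two kinds, which apply to all $\xi$.
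\begin{enumerate}[(R1)]
\item From $(q,\xi)$ with $\xi_i=b$, derive $(q',\xi')$, where $q'\neq q$ and $\xi'$ is $\xi$ with bit $i$ flipped.
\item From $(q,\xi)$ and $(q',\xi)$, derive $(q'',\xi)$. Here $q=q'$ is allowed.
\end{enumerate}
Deciding whether the goal is derivable is EXPTIME-hard, because alternating polynomial space equals EXPTIME \cite{CKS}. To see this, take an alternating machine with a binary tape of length $N$, binary branching and a unique accepting configuration. Include the head position in the state, and derive backwards the configurations that lead to acceptance. Each transition is undone by one or two rules (R1) through auxiliary states. Rule (R2) combines the two branches at a universal configuration, and copies a fact at an existential one.

\medskip\noindent\textbf{A threshold process.}
We build a simple graph $H$ from the usual one-way and majority gates. It has a node for each state. For each premise $q$ of each rule, add two nodes $a,g$ that form a triangle with $q$. For a rule (R1), join its node $g$ to $q'$ by an edge \emph{marked} $(i,b)$. For a rule (R2), add a node $c$ adjacent to $q''$ and to the two nodes $g$ of the rule. Nodes of type $g$ and $c$ have threshold $\theta=2$, and the others have $\theta=1$.

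Define a graph $\Gamma$ on $V(H)\times\{0,1\}^N$. An unmarked edge $uv$ joins $(u,\xi)$ to $(v,\xi)$ for all $\xi$. A marked edge joins $(g,\xi)$ to $(q',\xi')$ whenever $\xi_i=b$. Run the process on $\Gamma$ with thresholds $\theta$ from the starting fact.

Every derivable fact is clearly infected, and we claim that no other fact is. Take the derivable facts, the vertices $(a,\xi)$ and $(g,\xi)$ of their triangles, and each $(c,\xi)$ with at least two neighbors among these. Outside this set, a vertex of type $g$ or $c$ has at most one neighbor in the set, while a vertex of type $a$ or an underivable fact has none. So the infection never leaves the set.

\medskip\noindent\textbf{Placing $\Gamma$ in a hypercube.}
Take two coordinates $v^1,v^2$ for each node $v$ of $H$, and one coordinate for each edge. Represent $v$ by the set $\{v^1,v^2\}$, and the edge $e=uv$ by the path with inner vertices
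\[
\{e,u^1,u^2\},\quad\{e,u^1,u^2,v^1\},\quad\{e,u^1,u^2,v^1,v^2\},\quad\{e,u^1,v^1,v^2\},\quad\{e,v^1,v^2\}.
\]
These sets form an induced subdivision $Y$ of $H$.

To see that $Y$ is closed, consider a set outside it. If it has two or more edge coordinates, it has at most two neighbors in $Y$. If it has just one, say $e$, then either its only neighbor in $Y$ is a node not on $e$, or all its neighbors in $Y$ lie on the geodesic displayed above. If it has none, then it is adjacent to at most one node and, as $H$ is simple, to at most one inner vertex.

Let $E=\{000,111\}$, and encode $\xi$ as a point of $E^N\subseteq Q_{3N}$ by tripling each bit. For $y\in Y$ put $R_y=E^N$, with one exception. For an edge marked $(i,b)$, choose a geodesic $p_0p_1p_2p_3$ in $Q_3$ with $p_0=bbb$. At the three middle inner vertices of this edge, read from $g$ to $q'$, replace the $i$th factor $E$ by $\{p_0,p_1\}$, $\{p_1,p_2\}$ and $\{p_2,p_3\}$. Let
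\[
M=\{(x,y):y\in Y,\ x\in R_y\}.
\]
This set is closed. Indeed $Y$ is closed, and if $y\in Y$ and $x\notin R_y$, then $x$ has at most one neighbor in $R_y$ and lies in $R_{y'}$ for at most one neighbor $y'$ of $y$.

The graph induced by $M$ is a subdivision of $\Gamma$ with some pendant vertices added. We give all the new vertices threshold $\theta=1$, which does not change the set of vertices of $\Gamma$ that are eventually infected. Note that the threshold of $(x,y)$ depends only on $y$.

\medskip\noindent\textbf{Supplying the thresholds.}
For each $y\in Y$ we must give every vertex of $R=R_y\times\{y\}$ exactly $3-\theta(y)$ infected neighbors outside $M$. Take three internally disjoint geodesics $P_1,P_2,P_3$ from $000$ to $111$. Let $G_j$ be obtained from $R$ by replacing each factor $E$ with $P_j$. Each $G_j$ is a product of geodesics.

We maintain a closed set $X$ whose intersection with the original cube is $M$, starting with $X=M$. Any two of $X,G_1,G_2,G_3$ intersect exactly in $R$. Add four coordinates, extend all earlier sets by zeros, and replace $X$ with
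\[
(X\times\{0000\})\cup(R\times\{1000\})\cup(G_1\times\{1100\})\cup(G_2\times\{1010\})\cup(G_3\times\{1001\}).
\]
This set is again closed. The five suffixes form a star with center $1000$, and any other suffix is adjacent to at most two of them. Over each leaf lies a closed set containing $R$. Over the center, a point outside $R$ has at most one neighbor in $R$ and belongs to at most one of the four sets over the leaves.

Seed the generators of the three new copies of the $G_j$. These copies become infected, and together they infect $R\times\{1000\}$. This gives one new infected neighbor to each vertex of $R$, and none to the rest of $M$.

Do this $3-\theta(y)$ times for each $y\in Y$. Let $A\subseteq Q_n$ consist of all these seeds and the starting fact. Both $n$ and $|A|$ are polynomial in the size of the input. We have $X\setminus M\subseteq[A]\subseteq X$, so $[A]\cap M$ is the outcome of the process with thresholds $\theta$. Hence the vertex $v^*$ representing the goal lies in $[A]$ if and only if the goal is derivable.

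\medskip\noindent\textbf{From one vertex to the whole cube.}
Work in $Q_n\times(Q_2)^5$, and let $J=\{01,00,10\}$. Put $s=(11,11,10,10,10)$, and for $i=3,4,5$ let $s_i$ be $s$ with its $i$th entry changed to $11$. Let $A'$ consist of $A\times\{s_3\}$, the vertices $(v^*,s_4)$ and $(v^*,s_5)$, and the generators of $Q_n\times J^5$.

If $v^*\notin[A]$, then $([A]\times\{s_3\})\cup\{(v^*,s_4),(v^*,s_5)\}$ is closed. It is at distance $3$ from the closed set $Q_n\times J^5$. So their union is closed, and $A'$ does not percolate.

If $v^*\in[A]$, then $(v^*,s)$ becomes infected, and after it $(v^*,11,10,10,10,10)$. Hence, for each $i=1,\dots,5$, the connected set
\[
Q_n\times(Q_2)^{i-1}\times\{11\}\times J^{5-i}
\]
contains an infected vertex. Each of its vertices has two neighbors in $Q_n\times(Q_2)^{i-1}\times J^{6-i}$. By induction on $i$ all five sets become infected, so $A'$ percolates. This proves Theorem~\ref{thm:hard}(i).\qed

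\medskip
We end with three observations.
\begin{enumerate}
\item Threshold two: Theorem~\ref{thm:hard}(i) fails for $r=2$, where $[A]$ can be computed in polynomial time by repeatedly merging subcubes at distance at most two \cite{BB}. Theorem~\ref{thm:slow} fails as well, by \cite{P}.
\item Threshold three: we do not know whether Theorem~\ref{thm:slow} holds for $r=3$. The assumption $r\geq4$ is used only to make the set $L\times D$ closed.
\item The exponent: our constant $c$ is small, and it remains open whether a minimum percolating set can need $2^{(1-o(1))d}$ steps.
\end{enumerate}

\end{document}
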